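# Sharp Anti-Concentration Inequalities for Maxima of Sums under Arbitrary Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly averaging restores anti-concentration of the maximum statistic when the copula is unrestricted. Consider the normalized sum of $n$ i.i.d. vectors in $\mathbb R^d$ whose coordinates share a marginal law with a bounded density and a finite third moment. Our first main result is that the largest possible density of its maximum coordinate has exact order $\sqrt{\log 2d}+d/\sqrt n$. An inequality of Nazarov's form therefore holds for all copulas if and only if $n$ is at least of order $d^2/\log 2d$, although Gaussian approximation of the maximum can hold with poly-logarithmic $n$. Our second main result is that, with Gaussian margins and $n=(\log d)^{o(1)}$, the maximum can lie in one interval of length $d^{-1+o(1)}$ with probability tending to one. Intervals of length $O(1/d)$, which can carry constant mass when $n=1$, carry vanishing mass for every $n\ge2$.

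**Keywords:** Anti-concentration; copulas; Nazarov's inequality; average sensitivity; Ruzsa–Szemerédi graphs.

**MSC:** Primary 60E15; Secondary 62H05, 60G50.

## 1 Introduction

The maximum of $d$ jointly Gaussian variables with unit variances has a density bounded by $\sqrt{2\log d}+2$ (Nazarov, 2003; Chernozhukov et al., 2017b). Such inequalities underlie much of high-dimensional inference; see Chernozhukov et al. (2015) and, for unequal variances, Vijaykumar (2026). Cattaneo, Masini and Underwood (2025) showed that the copula is essential here. If only the margins are Gaussian, the density of the maximum can be of order $d$. They recovered the order $\sqrt{\log d}$ for copulas with a convex diagonal section.

Test statistics are often averages, and averaging drives the copula towards a Gaussian one. Combining Nazarov's inequality with a high-dimensional central limit theorem gives anti-concentration for sums up to an additive error. For light-tailed margins this error is small once $n$ exceeds a power of $\log d$ (Chernozhukov et al., 2017a). Sharp rates were obtained recently by Chernozhukov et al. (2026) and in arXiv:2612.19649. The Littlewood–Offord theorem for polytopes of O'Donnell, Servedio and Tan (2022), which builds on Kane (2014), gives a direct bound with additive error of order $\sqrt{(\log d)/n}$.

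These additive errors do not vanish with the length of the interval, so they give no control of the density. For arbitrary copulas, the only density bound we know of is the union bound, which is linear in $d$ for every $n$.

Our goal is to find how many summands are needed to remove this linear dependence. Let $X^{(1)},\dots,X^{(n)}$ be i.i.d. in $\mathbb R^d$, and put

$$S:=\sum_{k=1}^nX^{(k)},\qquad M_n:=\max_{i\in[d]}\frac{S_i}{\sqrt n}.$$

We fix the marginal law and study $\mathbb P(x<M_n\le x+\varepsilon)$ under the worst copula.

Our first main result, Theorem 1 in Section 2, identifies the worst-case density of $M_n$ up to constants, for all $n$ and $d$. Its order is $\sqrt{\log2d}+d/\sqrt n$. The proof requires a refinement of Kane's bound on the average sensitivity of polytopes, in which the logarithmic factor is removed for polytopes of small measure.

In Section 3 we ask how short an interval can carry most of the mass. Theorem 2 shows that a fixed number of summands does not change the exponent of $d$, although a second summand already changes the order. The two halves of this theorem parallel the induced matching problem of Ruzsa and Szemerédi (1978).

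Section 4 gives an application, Section 5 contains the proofs, and Section 6 concludes.

### 1.1 Notation

We write $[d]:=\{1,\dots,d\}$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. Standard Gaussian measure is $\gamma$, and $|\cdot|$ is the Euclidean norm. The uniform measure on $\{-1,1\}^N$ is $\nu$. We take $\xi\sim\nu$ and write $\xi^k$ for $\xi$ with its $k$th sign flipped. The *average sensitivity* of $K\subseteq\{-1,1\}^N$ is

$$\operatorname{as}(K):=\sum_{k=1}^N\mathbb P\bigl(\mathbb I_K(\xi)\ne\mathbb I_K(\xi^k)\bigr).$$

Positive constants $c$ and $C$ may change between appearances and depend at most on the marginal law.

### 1.2 Preliminary results

We use the following published results.

**Lemma 1** (Nazarov, 2003; Chernozhukov et al., 2017b, Theorem 1). *For unit vectors $v_1,\dots,v_d$ and $b\in\mathbb R^d$, the function $t\mapsto\gamma\{y:\langle v_j,y\rangle\le b_j+t\text{ for all }j\}$ is Lipschitz with constant $\sqrt{2\log d}+2$.*

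**Lemma 2** (Harsha et al., 2012, Theorem 1.3 of the arXiv version). *Let $K\subseteq\mathbb R^N$ be an intersection of $d$ halfspaces whose unit normals have all entries at most $\beta$ in absolute value. Then $|\nu(K)-\gamma(K)|\le C(\log2d)^{8/5}\beta^{1/6}$.*

Let $G$ be a measurable subset of a product of two probability spaces. A rectangle $A\times A'$ is *$\eta$-regular* if the densities of $G$ in $A\times A'$ and in $B\times B'$ differ by at most $\eta$ whenever $B\subseteq A$ and $B'\subseteq A'$ have relative measure at least $\eta$.

**Lemma 3** (Szemerédi, 1978; see Tao, 2006, for probability spaces). *For each $\eta\in(0,1)$ there is $k(\eta)$ such that, for every $G$, the two spaces have measurable partitions into at most $k(\eta)$ parts whose non-$\eta$-regular rectangles have total measure at most $\eta$.*

We also use an elementary *completion principle*. A measure on $\mathbb R^d$ whose margins are dominated by a law $F$ is itself dominated by a law with all margins equal to $F$. To see this, distribute the missing mass according to the product of the normalized marginal deficits.

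## 2 Anti-concentration inequalities for sums with arbitrary copulas

**Definition 1.** A law $F$ on $\mathbb R$ is *admissible* if it has a bounded density $f$, mean zero, unit variance and a finite third absolute moment. Let $\mathcal P_d(F)$ be the set of laws on $\mathbb R^d$ with all margins equal to $F$. With the summands drawn from $P$, define

$$\Lambda_{n,d}(F):=\sup_{P\in\mathcal P_d(F)}\ \sup_{x\in\mathbb R,\ \varepsilon>0}\ \frac{\mathbb P(x<M_n\le x+\varepsilon)}{\varepsilon}.$$

**Theorem 1.** *Let $F$ be admissible. For all $n,d\ge1$,*

$$c\Bigl(\sqrt{\log2d}+\frac d{\sqrt n}\Bigr)\le\Lambda_{n,d}(F)\le C\Bigl(\sqrt{\log2d}+\frac d{\sqrt n}\Bigr).$$

*The upper bound also holds with $M_n$ replaced by $\max_i(S_i-b_i)/\sqrt n$, uniformly in $b\in\mathbb R^d$.*

At $n=1$ this is the linear order found by Cattaneo et al. (2025), and as $n\to\infty$ it is Nazarov's order. No condition is placed on the covariance matrix, and the summands need not have a joint density.

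**Example 1** (Gaussian margins). Suppose that the summands have Gaussian margins with arbitrary means and variances at least $\sigma^2$. Standardizing each coordinate and using the offsets in Theorem 1 gives, for every copula and an absolute constant $C$,

$$\mathbb P(x<M_n\le x+\varepsilon)\le\frac{C\varepsilon}\sigma\Bigl(\sqrt{\log2d}+\frac d{\sqrt n}\Bigr).$$

With standard normal margins, $S/\sqrt n$ has standard normal margins too, so averaging changes only the copula. If $d=n\to\infty$, then $M_n$ approaches its Gaussian counterpart in Kolmogorov distance, uniformly over copulas. Its density can nevertheless be of order $\sqrt n$.

### 2.1 Overview of proof strategy

For the lower bound, all coordinates are small perturbations of one variable $Z$. The maximizing index identifies the fine digits of $\sum_kZ^{(k)}$, and its perturbation cancels those digits. The maximum then concentrates on a periodic set occupying a fraction $O(\sqrt n/d)$ of the line. This effect is invisible at scales above $n^{-1/2}$, by the following variant of the theorem of O'Donnell et al. (2022).

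**Lemma 4.** *Let $F$ be admissible, $b\in\mathbb R^d$ and $R\ge1$. For summands drawn from any member of $\mathcal P_d(F)$,*

$$\mathbb P\bigl(|\max_i(S_i-b_i)|\le R\bigr)\le CR\sqrt{(\log2d)/n}.$$

For the upper bound we follow Nazarov in writing the density as a sum over the facets of an orthant, and in attaching disjoint regions to different facets. His regions consist of normal rays, which are not available for a general copula. We instead remove a block of summands and ask whether a fresh block, conditioned to reach the hyperplane of a facet, almost always lands in that facet.

The next lemma shows that this happens often, up to an error of order $n^{-1/2}$ per facet.

**Lemma 5.** *Let $K\subseteq\{-1,1\}^N$ be an intersection of at most $N^{2/3}$ halfspaces. If $\nu(K)\le N^{-1/4}$, then $\operatorname{as}(K)\le C\sqrt N$. Without any condition on $\nu(K)$,*

$$\operatorname{as}(K)\le C\sqrt N+CN^{4/5}\nu(K).\tag{1}$$

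Kane's general bound is $C\sqrt{N\log2d}$ for $d$ halfspaces. Using it would lose a logarithmic factor in Theorem 1.

Disjointness of the regions is a bivariate statement. The conditional laws in it are specified at the start of Section 5.

**Lemma 6.** *Let $F$ be admissible. There exist $m\ge2$ and $\delta\in(0,1/2)$, depending only on $F$, with the following properties. Let $(U,V)$ be a sum of $m$ i.i.d. vectors from any member of $\mathcal P_2(F)$, and put $\mathcal J:=[-2\sqrt m,-\sqrt m]$. Then $\mathbb P(U\in\mathcal J)\ge1/8$. Moreover, if $a\in\mathcal J$, $b\in\mathbb R$ and $\mathbb P(V<b\mid U=a)>1-\delta$, then*

*(i) $b>-3\sqrt m$; and*

*(ii) if $b\in\mathcal J$, then $\mathbb P(U<a\mid V=b)\le1-\delta$.*

## 3 Concentration on a single short interval

A large density need not place much mass in any one short interval. For $n=1$, however, a Gaussian-margin maximum can lie in an interval of length $O(1/d)$ with probability $1/2$ (Cattaneo et al., 2025, Example 1). We now show how much of this stronger phenomenon survives averaging.

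**Theorem 2.** *(i) There are absolute constants $C$ and $d_0$ such that, if $d\ge d_0$ and $2\le n\le(\log d)^{1/20}$, then for some $P\in\mathcal P_d(\Phi)$ and $x\in\mathbb R$,*

$$\mathbb P\Bigl(x<M_n\le x+d^{-1+C\log n/\log\log d}\Bigr)\ge1-(\log d)^{-1/10}.$$

*(ii) For every admissible $F$ and every $A>0$,*

$$\lim_{d\to\infty}\ \sup_{n\ge2}\ \sup_{P\in\mathcal P_d(F)}\ \sup_{x\in\mathbb R}\ \mathbb P(x<M_n\le x+A/d)=0.$$

Thus, for Gaussian margins and each fixed $n\ge2$, the shortest interval that can carry half of the mass has length $d^{-1+o(1)}$ but not $O(1/d)$. Some restriction on $n$ is necessary in part (i): by Lemma 4, polynomially short intervals carry vanishing mass once $n/\log d\to\infty$.

The construction for part (i) adapts to $n$ summands the geometric construction of dense Ruzsa–Szemerédi graphs by Alon, Moitra and Sudakov (2013), itself based on Fox and Loh (2012). Part (ii) adapts the regularity argument of Ruzsa and Szemerédi (1978).

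## 4 Application to high-dimensional statistical inference

Suppose that a statistic $T$ has a linear approximation satisfying $\mathbb P(\|T-S/\sqrt n\|_\infty>\varepsilon)\le p(\varepsilon)$, where the summands have a common admissible margin. Theorem 1 gives

$$\sup_x\Bigl|\mathbb P\bigl(\max_iT_i\le x\bigr)-\mathbb P(M_n\le x)\Bigr|\le p(\varepsilon)+C\varepsilon\Bigl(\sqrt{\log2d}+\frac d{\sqrt n}\Bigr).$$

Taking $T_i=S_i/\sqrt n+\varepsilon$ shows that the coefficient of $\varepsilon$ is optimal among bounds valid for all $\varepsilon$. The inequality is useful when errors below $n^{-1/2}$ matter. For instance, if $d\asymp\sqrt n$ and $\varepsilon=n^{-3/4}$, its last term has order $n^{-3/4}\sqrt{\log n}$. The union bound gives $n^{-1/4}$, and Lemma 4 gives $n^{-1/2}\sqrt{\log n}$.

## 5 Proofs

Let $f_k$ be the $k$-fold convolution of $f$. By the local limit theorem for bounded densities (Petrov, 1975, Chapter VII),

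$$\sup_y\bigl|\sqrt k\,f_k(\sqrt k\,y)-\phi(y)\bigr|\to0.\tag{2}$$

In particular, $\|f_k\|_\infty\le C/\sqrt k$.

We condition $k\ge2$ summands on their $i$th coordinates having sum $a$, where $f_k(a)>0$, as follows. Draw those coordinates from the density $f(u_1)\cdots f(u_k)/f_k(a)$ on $\{\sum_lu_l=a\}$, parametrized by any $k-1$ of them. Then complete each summand independently, using a fixed regular conditional distribution given its $i$th coordinate.

Under this law, any $l<k$ of the summands have likelihood ratio

$$f_{k-l}(a-y)/f_k(a)\tag{3}$$

with respect to their unconditional law, where $y$ is the sum of their $i$th coordinates. Given these summands, the others are conditioned to have sum $a-y$.

We also use *symmetrization*. If $Y_k$ are independent vectors with independent copies $Y_k'$, then

$$\sum_k\Bigl\{\frac{Y_k+Y_k'}2+\xi_k\frac{Y_k-Y_k'}2\Bigr\}\tag{4}$$

has the law of $\sum_kY_k$, and flipping $\xi_k$ resamples the $k$th summand.

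### 5.1 Theorem 1

*Proof of the upper bound.* Take $m$, $\delta$ and $\mathcal J$ from Lemma 6.

**Step 1: reductions.** For bounded $n$, the union bound suffices. Otherwise, condition on fewer than $m$ summands and absorb them into $b$. We may thus assume that $n=Nm$ with $N$ large.

We may also assume $d\le g:=\lfloor N^{2/3}\rfloor$. Indeed, a larger index set splits into at most $2d/g$ groups of size at most $g$, and the overall maximum equals one of the group maxima. Since $\sqrt{\log2g}\le Cg/\sqrt n$, summing the bounds for the groups gives $C\varepsilon d/\sqrt n$.

For $b\in\mathbb R^d$ define

$$\mu_i:=f_n(b_i)\,\mathbb P(\,\cdot\mid S_i=b_i),\qquad A_i:=\{S_j<b_j\text{ for all }j\ne i\},\qquad p_i(b):=\mu_i(A_i),$$

with $\mu_i:=0$ if $f_n(b_i)=0$. Each $\mu_i$ has total mass at most $C/\sqrt N$.

If the variables $S_i-b_i$ are almost surely distinct, their maximum has density $t\mapsto\sum_ip_i(b+t\mathbf 1)$. Such $b$ are dense, and the probabilities in the theorem are continuous in $b$. It therefore suffices to prove that, for all $b$,

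$$\sum_{i=1}^dp_i(b)\le C\sqrt{\frac{\log2d}N}+\frac{Cd}N.\tag{5}$$

**Step 2: disjoint regions.** Split the summands into $N$ blocks of length $m$, with sums $W^{(1)},\dots,W^{(N)}$. For $a\in\mathbb R^d$ with $f_m(a_i)>0$, put

$$q_i(a):=\mathbb P\bigl(W_j^{(1)}<a_j\text{ for all }j\ne i\mid W_i^{(1)}=a_i\bigr),$$

and let $D_i:=\{a:a_i\in\mathcal J,\ q_i(a)>1-\delta\}$.

By Lemma 6(ii), the sets $D_i$ are disjoint. By Lemma 6(i), they lie in $\{a:|\min_ja_j|\le3\sqrt m\}$. With $Y:=b-\sum_{k\ge2}W^{(k)}$, Lemma 4 therefore gives

$$\sum_{i=1}^d\mathbb P(Y\in D_i)\le C\sqrt{(\log2d)/N}.\tag{6}$$

**Step 3: stability within a facet.** Fix $i$, and write $p_i:=p_i(b)$ and $Q:=q_i(Y)$. Given $S_i=b_i$, the variable $Q$ is the conditional probability of $A_i$ given blocks $2,\dots,N$.

Condition further on $(W_i^{(k)})_{k\in[N]}$, which makes the blocks independent, and apply (4) to them. The event $A_i$ becomes an intersection of $d-1$ halfspaces in $\xi$. Resampling the first block changes $\mathbb I_{A_i}$ with conditional probability $2Q(1-Q)$. Averaging (1) and using exchangeability of the blocks, we obtain

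$$\int Q(1-Q)\,\mathrm d\mu_i\le\frac CN+CN^{-1/5}p_i.\tag{7}$$

**Step 4: summation.** Let $B_k:=\{W_i^{(k)}\in\mathcal J\}$. Unconditionally, these events are independent and have probability at least $1/8$. Applying (3) to blocks $2,\dots,N$, and then Hoeffding's inequality, gives

$$\mu_i\Bigl(\sum_{k\ge2}\mathbb I_{B_k}<N/10\Bigr)\le Ce^{-cN}.$$

By exchangeability, $p_i\le10\mu_i(A_i\cap B_1)+Ce^{-cN}$.

Under $\mu_i$ we have $W_i^{(1)}=Y_i$. Since $Q\le Q(1-Q)/\delta$ whenever $Q\le1-\delta$,

$$\mu_i(A_i\cap B_1)=\int_{B_1}Q\,\mathrm d\mu_i\le\mu_i(Y\in D_i)+\frac1\delta\int Q(1-Q)\,\mathrm d\mu_i.$$

By (3), $\mu_i(Y\in D_i)\le\|f_m\|_\infty\mathbb P(Y\in D_i)$. Together with (7), this yields

$$p_i\le C\,\mathbb P(Y\in D_i)+C/N+CN^{-1/5}p_i.$$

For large $N$ the last term is absorbed by the left-hand side. Summing over $i$ and using (6) proves (5). ∎

*Proof of the lower bound.* We first show that $\Lambda_{n,d}(F)\ge d/(112\sqrt n)$.

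**Step 1: construction.** Fix $n$ and $d$, put $h:=4\sqrt n/d$, and take an integer $q\ge2(n+1)/h$. For small $\eta>0$, let $Z\sim F$, let $U$ be the fractional part of $Z/\eta$, and put $T:=\lfloor qU\rfloor$. Define

$$u_i:=n\mathbb EU-2\sqrt n+(i-\tfrac12)h,\qquad i\in[d].$$

Starting with $\theta_1\in[0,1)$, choose $\theta_i$ successively so that

$$\theta_i\equiv u_i\pmod1,\qquad\bigl|\theta_{i+1}-\theta_i-q(u_i+h/2)\bigr|\le1.$$

Set $Y_i:=Z+\eta(iT-\theta_i/n)$.

**Step 2: margins.** The map $Z\mapsto Y_i$ is a piecewise translation. It is injective, because adding an integer multiple of $\eta$ preserves $U$. The displacements $Y_i-Z$, together with zero, form a set $\mathcal S$ of at most $dq+1$ numbers, all tending to zero with $\eta$.

Let $\tilde f(z):=\min_{s\in\mathcal S}f(z+s)$, and retain $Z$ with probability $\tilde f(Z)/f(Z)$. On the event of retention, each $Y_i$ has a sub-probability density bounded by $f$. The completion principle gives $P\in\mathcal P_d(F)$ dominating the retained law of $Y$.

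The probability of rejection is at most $\sum_{s\in\mathcal S}\|f-f(\cdot+s)\|_1$, which tends to zero with $\eta$. We may therefore assume that $n$ independent copies are all retained with probability at least $15/16$.

**Step 3: concentration.** Let a bar denote the sum over the $n$ copies. By Chebyshev's inequality, with probability at least $1/2$ all copies are retained, $|\bar Z|\le2\sqrt n$ and $|\bar U-n\mathbb EU|\le2\sqrt n$. Work on this event, and let $I$ maximize $\bar Y_i$, or equivalently $i\bar T-\theta_i$.

If $I<d$, comparison with $I+1$ gives

$$q\bar U-n\le\bar T\le q(u_I+h/2)+1,$$

so $\bar U\le u_I+h$. For $I=d$ the same conclusion follows from the bound on $\bar U$. In the same way, $\bar U\ge u_I-h$.

Since $\bar Y_I/\eta\equiv\bar U-u_I\pmod1$, the maximum is within $\eta h$ of $\eta\mathbb Z$. For small $\eta$ it also lies in $[-3\sqrt n,3\sqrt n]$. Hence it lies in one of at most $7\sqrt n/\eta$ intervals of length $2\eta h$. Under $P$, one of these has probability at least $\eta/(14\sqrt n)$. Dividing by the normalized length $2\eta h/\sqrt n$ gives $1/(28h)=d/(112\sqrt n)$.

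**Step 4: the logarithmic term.** It remains to show that $\Lambda_{n,d}(F)\ge c\sqrt{\log2d}$. For $d\ge n$ this follows from Step 3. For bounded $d$, use equal coordinates and Chebyshev's inequality.

Otherwise, take $k:=\lfloor d^{1/4}\rfloor$ independent coordinates and let the rest be duplicates. By the Berry–Esseen theorem, $M_n$ is within Kolmogorov distance $Ck/\sqrt n\le Cd^{-1/4}$ of the maximum of $k$ independent standard normal variables. By the Gumbel limit theorem, that maximum gives probability at least $c$ to an interval of length $1/\sqrt{\log2k}$. The claim follows for large $d$. ∎

### 5.2 Theorem 2

*Proof of part (i).* Take $d$ large and set

$$q:=\lfloor(\log d)^{1/10}\rfloor,\qquad Q:=2q+1,\qquad m:=\Bigl\lfloor\frac{\log d}{\log(e^3nQ)}\Bigr\rfloor.$$

Then $m=(\log d)^{1-o(1)}$, uniformly in the permitted range of $n$.

**Step 1: a linear hash.** Since $n\ge2$, the number of $y\in\mathbb Z^m$ with $|y|^2\le m/n^2$ is at most

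$$e^{m/n}\Bigl(\sum_{k\in\mathbb Z}e^{-nk^2}\Bigr)^m\le e^{m/n}(1+3e^{-n})^m\le e^{2m/n}.$$

Choose a prime $p\in(e^{2m/n},2e^{2m/n}]$. Each nonzero such $y$ is nonzero modulo $p$, so a uniformly random linear form modulo $p$ vanishes on it with probability $1/p$. Hence some homomorphism $h:\mathbb Z^m\to\mathbb Z/p\mathbb Z$ vanishes on none of them.

**Step 2: the index set.** Let $\omega=(\tau,U,Z)$ have independent entries, with $\tau$ uniform on $[m]$, $U$ uniform on $[-1/2,1/2]$ and $Z$ standard normal. Let $a\in\{-q,\dots,q\}^m$ list the first $m$ balanced base-$Q$ digits of $U$. These digits are independent and uniform. With $s(a):=\sum_ja_jQ^{-j}$, we have $|U-s(a)|\le Q^{-m}/2$.

For a tuple $(\omega_1,\dots,\omega_n)$, let $\bar a$ be the sum of its digit vectors. Call the tuple *good* if its values of $\tau$ are distinct and

$$\bigl||\bar a|^2-\mathbb E|\bar a|^2\bigr|\le m/(2n^2).$$

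Since $\operatorname{Var}|\bar a|^2\le3mn^2q^4$, an i.i.d. tuple fails to be good with probability at most $(n^2+12n^6q^4)/m\le(\log d)^{-3/10+o(1)}$.

For $z\in\mathbb Z^m$ define the label $\ell_z(\omega):=(\tau,h(a),\langle z,a\rangle)$. To each good tuple associate the *index* $(z,L)$, where $z=\bar a$ and $L=\{\ell_z(\omega_k):k\in[n]\}$. The number of indices is at most

$$(nQ)^m\,(m\cdot p\cdot3mnq^2)^n\le(e^3nQ)^m\le d.$$

Say that $(z,L)$ *accepts* $\omega$ if $\ell_z(\omega)\in L$. The index of a good tuple accepts all members of that tuple.

Conversely, suppose that an index $(z,L)$ accepts all members of a good tuple with digit sum $\bar a$. Their labels are distinct, so they exhaust $L$. Summing the labels gives $h(\bar a)=h(z)$ and $\langle z,\bar a\rangle=|z|^2$. Therefore

$$|\bar a-z|^2=|\bar a|^2-|z|^2\le m/n^2,$$

and Step 1 forces $\bar a=z$.

**Step 3: the summands.** Put $t:=\sqrt{(\log m)/2}$. For an index $i=(z,L)$, define

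$$X_i(\omega):=\begin{cases}t+2+\dfrac1n\Bigl(U-\dfrac{s(z)}n\Bigr)&\text{if }i\text{ accepts }\omega,\\[2mm] Z&\text{otherwise.}\end{cases}$$

Add duplicate coordinates to reach dimension $d$, and restrict to the event $\{Z\le t\}$.

The second case contributes a density of at most $\phi$ on $(-\infty,t]$. In the first case $|X_i-t-2|\le1/n$, because $|s(z)|\le n/2$. Acceptance confines $\tau$ to $n$ values, so this case contributes a density of at most $n^2/m\le\phi(t+3)$ on $[t+1,t+3]$. The completion principle thus gives a dominating law $P\in\mathcal P_d(\Phi)$.

We have $n(1-\Phi(t))\le nm^{-1/4}\le(\log d)^{-1/5+o(1)}$. Hence, with probability at least $1-(\log d)^{-1/10}$, the tuple is good and all $Z_k\le t$. On this event, an index that rejects some summand satisfies

$$S_i\le t+(n-1)(t+2+1/n)<n(t+2)-1.$$

At least one index accepts every summand. Any such index has $z=\bar a$, and so $|S_i-n(t+2)|\le Q^{-m}/2$.

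The maximum, which has no atoms, therefore lies in a fixed interval of length $Q^{-m}$ with the required probability. Finally,

$$m\log Q\ge\Bigl(1-\frac{3+\log n}{\log Q}\Bigr)\log d-\log Q\ge\Bigl(1-\frac{C\log n}{\log\log d}\Bigr)\log d.\qquad∎$$

*Proof of part (ii).* By Theorem 1, the probability is at most $CA(\sqrt{\log2d}/d+n^{-1/2})$. It therefore suffices to treat each fixed $n\ge2$.

Condition on all but two summands $X$ and $X'$. With $\varepsilon:=A\sqrt n/d$, we must bound, uniformly in $b$, the probability of

$$E:=\{-\varepsilon<\max_i(X_i+X_i'-b_i)\le0\}.$$

Apply Lemma 3 to $G:=\{X_i+X_i'\le b_i\text{ for all }i\}$. Discard the rectangles that are null, irregular, or in which $G$ has density at most $\eta$. This removes mass at most $2\eta$ from $G\supseteq E$.

On each part of the first partition, let $s_i$ be a level that $X_i$ exceeds with conditional probability exactly $\eta$. Regard $s_i$ as a function of $X$, and define $s_i'$ likewise for $X'$. In a remaining rectangle, regularity implies that $G$ meets $\{X_i>s_i\}\times\{X_i'>s_i'\}$. Thus $s_i+s_i'<b_i$ there.

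Consequently, on the remaining part of $E$, some $i$ satisfies $X_i+X_i'\in(b_i-\varepsilon,b_i]$ and also either $X_i>s_i-\varepsilon$ or $X_i'>s_i'$. With $B:=\|f\|_\infty$, the last two events have probabilities at most $\eta+k(\eta)B\varepsilon$ and $\eta$. Given either summand, the first event has probability at most $B\varepsilon$. Hence

$$\mathbb P(E)\le2\eta+dB\varepsilon\bigl(2\eta+k(\eta)B\varepsilon\bigr).$$

Let $d\to\infty$ and then $\eta\to0$. ∎

### 5.3 Lemmas 4 and 5

We begin with variants of the inequalities of Kane (2014) and O'Donnell et al. (2022). Kane's bound is the case $K'=\{-1,1\}^N$ of part (i).

**Lemma 7.** *Let $\ell_j(\xi):=\langle w_j,\xi\rangle-b_j$ for $j\in[d]$, and put $h:=\max_j\ell_j$ and $K:=\{h\le0\}$.*

*(i) For any set $K'\supseteq K$,*

$$\operatorname{as}(K)\le2\operatorname{as}(K')+C\sqrt{\nu(K')N\log2d}.$$

*(ii) If $\sum_k\min(1,w_{jk}^2)\ge r>0$ for every $j$, then $\mathbb P(|h|\le R)\le CR\sqrt{(\log2d)/r}$ for $R\ge1$.*

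*Proof.* For $x\in\mathbb R$, adjoin $\ell_0\equiv x$ and $w_0:=0$. Let $I_x(\xi)$ be the least maximizing index in $\{0,\dots,d\}$. Write $D_kG$ for the increment of a function $G$ as $\xi_k$ changes from $-1$ to $1$, so that $\mathbb ED_kG=2\mathbb E[\xi_kG]$.

If this change moves $I_x$ from $i$ to $j\ne i$, then $w_{jk}>w_{ik}$. Therefore $D_ku_{I_x,k}\ge0$ whenever $u_{jk}=\psi(w_{jk})$ with $\psi$ non-decreasing. We also use the sub-Gaussian bound

$$\mathbb E\max_j\langle u_j,\xi\rangle^2\le C(\log2d)\max_j|u_j|^2.\tag{8}$$

For (i), take $\psi=\operatorname{sign}$ and $G_k:=\mathbb I_{K'}u_{I_0,k}$, and note that $K=\{I_0=0\}$. Checking edges with zero, one or two endpoints in $K'$ shows that

$$D_kG_k\ge|D_k\mathbb I_K|-2|D_k\mathbb I_{K'}|.$$

Hence $\operatorname{as}(K)\le2\operatorname{as}(K')+2\mathbb E[\mathbb I_{K'}\langle u_{I_0},\xi\rangle]$. Now apply the Cauchy–Schwarz inequality and (8).

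For (ii), it suffices to take $R=1$, by shifting $b$. Dividing each $\ell_j$ by a number at least one can only enlarge $\{|h|\le1\}$, so we may assume equality in the hypothesis. Take $\psi(w):=\max(-1,\min(w,1))$, so that $|u_j|^2=r$.

Suppose that $|h(\xi)|\le1$, that $j\in[d]$ maximizes at $\xi$, and that $w_{jk}\xi_k<0$. For $x\in[h(\xi),h(\xi)+2|u_{jk}|)$ we have $I_x(\xi)=0$ and $j':=I_x(\xi^k)\ne0$. The flip increases $\ell_{j'}$ by at least $2|w_{jk}|$, so $D_ku_{I_x,k}\ge|u_{jk}|$. Thus, on $\{|h|\le1\}$,

$$\int_{-1}^3\sum_kD_ku_{I_x,k}\,\mathrm dx\ge2\sum_ku_{jk}^2\,\mathbb I\{u_{jk}\xi_k<0\}=r-\sum_ku_{jk}|u_{jk}|\xi_k.$$

The left-hand side is always non-negative, and its expectation is at most $C\sqrt{r\log2d}$ by (8). The same bound holds for the expected maximum over $j$ of the absolute value of the last sum. Hence $r\,\mathbb P(|h|\le1)\le C\sqrt{r\log2d}$. ∎

*Proof of Lemma 4.* Apply (4) to the summands. The resulting weights $w_{jk}$ are i.i.d. in $k$, with a non-degenerate law depending only on $F$. By Hoeffding's inequality, Lemma 7(ii) applies with $r=cn$ outside an event of probability at most $\min(1,de^{-cn})$. This probability is itself at most $C\sqrt{(\log2d)/n}$. ∎

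We next need a second-order form of Nazarov's argument. Normal cones of lower-dimensional faces were used for related derivative bounds by Fang et al. (2023).

**Lemma 8.** *Let $H_j(t):=\{y:\langle v_j,y\rangle\le b_j+t\}$ for unit vectors $v_1,\dots,v_d$, and put $\Psi(t):=\gamma(\bigcap_jH_j(t))$. Suppose that $\gamma(H_i(0)\cap H_j(0))>\kappa>0$ for all $i,j\in[d]$. Then, for $0\le t\le\kappa/2$,*

$$\Psi(t)\le2\Psi(0)+C\kappa^{-1}(\log2d)^{3/2}t^2.$$

*Proof.* By approximation in a larger space, assume that the $v_j$ are linearly independent. Since $\Psi(-t)\ge0$, it suffices to bound $\Psi''(s)$ from above by $C\kappa^{-1}(\log2d)^{3/2}$ for $|s|\le\kappa/2$. For such $s$, all pairwise intersections have measure at least $\kappa/2$.

Let subscripts on $\Psi$ denote derivatives in $b$, and put $\rho_{ij}:=\langle v_i,v_j\rangle$. Gaussian conditioning gives $\Psi_{ii}=-(b_i+s)\Psi_i-\sum_{j\ne i}\rho_{ij}\Psi_{ij}$. Therefore

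$$\Psi''=-\sum_i(b_i+s)\Psi_i+\sum_{i\ne j}(1-\rho_{ij})\Psi_{ij}.$$

As $\Phi(b_i+s)\ge\kappa/2$, we have $-(b_i+s)\le C/\kappa$. By Lemma 1, the first term is at most $C\kappa^{-1}\sqrt{\log2d}$.

Fix $i\ne j$ and write $\rho_{ij}=\cos\theta$. In the plane spanned by $v_i$ and $v_j$, let $z$ be the apex of the wedge $H_i(s)\cap H_j(s)$. Let $g$ be the conditional probability of the other constraints, given that the projection onto this plane is $z$. Then

$$(1-\rho_{ij})\Psi_{ij}=\tan(\theta/2)\,g\,e^{-|z|^2/2}/(2\pi).$$

Polar coordinates about $z$ bound the measure of the wedge by $(\pi-\theta)(1+|z|)$. Consequently,

$$\tan(\theta/2)\le\frac{C\theta}{\pi-\theta}\le\frac{C\theta(1+|z|)}\kappa.$$

Pairs with $|z|>3\sqrt{\log2d}$ thus contribute at most $C/\kappa$ in total.

For the other pairs, let $N_{ij}$ consist of the points $y+\alpha v_i+\beta v_j$ with $\alpha,\beta>0$, where $y$ lies in the polytope and satisfies constraints $i$ and $j$ with equality. The nearest point of the polytope to such a point is $y$. By linear independence, these sets are therefore disjoint for distinct unordered pairs. Integrating over radii up to $1/(1+|z|)$ in the cone at $z$ gives

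$$\gamma(N_{ij})\ge c\,\theta\,g\,e^{-|z|^2/2}(1+|z|)^{-2}.$$

Hence $(1-\rho_{ij})\Psi_{ij}\le C\kappa^{-1}(\log2d)^{3/2}\gamma(N_{ij})$, and summing completes the proof. ∎

*Proof of Lemma 5.* We may assume that $N$ is large. If $\nu(K)>N^{-1/4}$, then (1) follows from Kane's bound. Suppose then that $\nu(K)\le N^{-1/4}$, and write $K$ as in Lemma 7 with $d\le N^{2/3}$. Put $r:=N^{1/4}$ and $\kappa:=1/\log N$.

**Step 1: removing large weights.** We use a decomposition into large and small weights, as in O'Donnell et al. (2022). Call a row $w_j$ *short* if it has at most $r$ nonzero entries. Rescale every other constraint so that $\sum_k\min(1,w_{jk}^2)=r$.

Let $J$ be the union of the supports of the short rows and the sets $\{k:|w_{jk}|>1\}$ for the other rows. Then $|J|\le N^{11/12}$. By Kane's bound on each section, directions in $J$ contribute at most $C\sqrt{|J|\log N}\le C\sqrt N$ to $\operatorname{as}(K)$. The other directions contribute the average of $\operatorname{as}(K_\zeta)$, where $K_\zeta$ is the section obtained by fixing the coordinates in $J$ to $\zeta$.

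Call a non-short row *spread* if $\sum_{k\notin J}w_{jk}^2\ge\sqrt r$, and *heavy* otherwise. Heavy rows satisfy $\sum_{k\in J}\min(1,w_{jk}^2)\ge r/2$. Put

$$Y(\zeta):=\max_{j\text{ heavy}}\Bigl(\sum_{k\in J}w_{jk}\zeta_k-b_j\Bigr),$$

with $Y:=-\infty$ if there are no heavy rows.

Call $\zeta$ exceptional if $|Y(\zeta)|\le r^{1/3}$ or $\nu(K_\zeta)>N^{-1/8}$. By Lemma 7(ii) and Markov's inequality, this has probability at most $Cr^{-1/6}\sqrt{\log N}+N^{-1/8}\le\kappa$. By Kane's bound, exceptional sections contribute at most $C\sqrt N$ to the average.

Fix a non-exceptional $\zeta$. By Hoeffding's inequality, $|\sum_{k\notin J}w_{jk}\xi_k|<r^{1/3}$ for all heavy rows, outside a set of measure at most $2d\exp(-r^{1/6}/2)\le N^{-2}$. The short constraints are constant on the section. Hence $K_\zeta$ differs by measure at most $N^{-2}$ either from the empty set or from the set $L$ cut out by the spread rows alone.

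Such a change alters the average sensitivity by at most $2/N$. It remains to prove $\operatorname{as}(L)\le C\sqrt N$ in the second case, in which $\nu(L)\le2N^{-1/8}$.

**Step 2: enlarging the polytope.** Normalize the spread constraints on the remaining coordinates. We obtain halfspaces $H_j(t)$, as in Lemma 8, whose unit normals $v_j$ have entries at most $N^{-1/16}$ in absolute value. Put $L_t:=\bigcap_jH_j(t)$, so that $L_0=L$. By Lemma 2, $\nu$ and $\gamma$ differ by at most $N^{-1/100}$ on each $L_t$ and on each pairwise intersection.

By Lemma 7(i), it suffices to find $K'\supseteq L$ with $\nu(K')\le2\kappa$ and $\operatorname{as}(K')\le C\sqrt N$. If $\gamma(H_i(0)\cap H_j(0))\le\kappa$ for some $i$ and $j$, this intersection works, by Kane's bound for two halfspaces.

Otherwise, Lemma 8 with $t:=\kappa^3$ gives

$$\nu(L_t)\le CN^{-1/100}+C\kappa^{-5/2}t^2\le t.$$

Let $h$ be the maximum of the normalized constraint functions, so that $L_s=\{h\le s\}$ and

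$$\operatorname{as}(L_s)=2\sum_k\mathbb P\bigl(h(\xi^k)\le s<h(\xi)\bigr).$$

If $j$ maximizes at $\xi$, then $h(\xi)-h(\xi^k)\le2|v_{jk}|\le t/2$. For $s\le t/2$, only points $\xi\in L_t$ therefore contribute. Since $\sum_k|v_{jk}|\le\sqrt N$,

$$\int_0^{t/2}\operatorname{as}(L_s)\,\mathrm ds\le4\sqrt N\,\nu(L_t)\le4t\sqrt N.$$

Some $s\in[0,t/2]$ thus has $\operatorname{as}(L_s)\le8\sqrt N$, and we take $K':=L_s$. ∎

### 5.4 Lemma 6

*Proof.* Take $m:=100r$ with $r$ a large integer. Every requirement on $r$ below involves only $F$ and is uniform over $a,b\in\mathcal J$. By (2), $f_m$ is positive on $\mathcal J$. Also, $\mathbb P(U\in\mathcal J)\to\Phi(-1)-\Phi(-2)>1/8$. Put $\tau:=1/(400m)$ and $\delta:=\tau^m/2$, and denote the summands by $(U_k,V_k)$.

For (i), suppose that $b\le-3\sqrt m$. If $V<b$, then one of the two half-sums of the $V_k$ is below $-3\sqrt m/2$. Each of these events has unconditional probability at most $0.02$, since $\Phi(-3/\sqrt2)<0.02$. By (2) and (3), conditioning on $U=a$ multiplies each probability by at most $\sqrt2e^2+o(1)\le11$. Thus $\mathbb P(V<b\mid U=a)\le0.44$, a contradiction.

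For (ii), we construct numbers $\lambda$ and $\beta$ such that

$$\mathbb P\bigl(V\le\beta+\lambda(U-a)\bigr)\ge0.99,\qquad\mathbb P(V\ge\beta\mid U=a)\ge\delta.\tag{9}$$

**Step 1: the slope.** Put $\tilde U_k:=U_k-a/m$, and define

$$E_-:=\{-\sqrt r/2\le\tilde U_1<0\},\qquad E_+:=\{0<\tilde U_1\le\sqrt r/2\}.$$

For large $r$, both events have probability greater than $\tau$. The complement of their union has probability $o(1/r)\le\tau$. Let

$$c_\pm(\lambda):=\sup\bigl\{y:\mathbb P(E_\pm\cap\{V_1-\lambda\tilde U_1\ge y\})\ge\tau\bigr\}.$$

These functions are Lipschitz. As $\lambda$ runs over $\mathbb R$, $c_-$ increases from $-\infty$ to $\infty$, while $c_+$ decreases from $\infty$ to $-\infty$. Choose $\lambda$ at which they have a common value $c_0$, and put $e_k:=V_k-\lambda\tilde U_k-c_0$. Then

$$\mathbb P(e_1>0)\le3\tau,\qquad\mathbb P(E_\pm\cap\{e_1\ge0\})\ge\tau.\tag{10}$$

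**Step 2: the intercept.** Split the summands into $100$ groups of size $r$. Choose $e_*$ with

$$\mathbb P\Bigl(\sum_{k\le r}e_k<e_*\Bigr)\le\frac18\le\mathbb P\Bigl(\sum_{k\le r}e_k\le e_*\Bigr),$$

and put $\beta:=mc_0+2e_*$. Note that $V-\lambda(U-a)-\beta=\sum_ke_k-2e_*$.

With probability at least $1-3m\tau-100(7/8)^{99}\ge0.99$, all $e_k$ are non-positive and at least two groups have $e$-sum at most $e_*$. This proves the first inequality in (9).

**Step 3: the conditional probability.** Consider the following event for the first $m-2r$ summands. At each step $e_k\ge0$, and $\tilde U_k$ lies in $[-\sqrt r/2,0)$ if $\sum_{l<k}\tilde U_l\ge0$ and in $(0,\sqrt r/2]$ otherwise. By (10), this event has unconditional probability at least $\tau^m$.

On it, the partial sums of the $\tilde U_k$ stay in $[-\sqrt r/2,\sqrt r/2]$. The remainder $y:=a-\sum_{k\le m-2r}U_k$ therefore satisfies

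$$|y|\le2r|a|/m+\sqrt r/2\le\sqrt r.$$

For large $r$, (2) gives

$$f_{2r}(y)/f_m(a)\ge1,\qquad\|f_r\|_\infty/f_{2r}(y)\le\sqrt2e^{1/4}+o(1)\le2.$$

By the first bound and (3), the event has probability at least $\tau^m$ given $U=a$. By the second, given also the first $m-2r$ summands, each of the last two groups has $e$-sum below $e_*$ with probability at most $1/4$. Hence $\sum_ke_k\ge2e_*$ with conditional probability at least $\tau^m/2$. This proves (9).

**Step 4: incompatibility.** The hypothesis $\mathbb P(V<b\mid U=a)>1-\delta$ and (9) force $\beta<b$. If (ii) failed, the same argument would apply with the coordinates exchanged. There would then be $\lambda$ and $\lambda'$ for which the event

$$G:=\{V-b<\lambda(U-a)\}\cap\{U-a<\lambda'(V-b)\}$$

has probability at least $0.98$.

By the marginal central limit theorems, $\mathbb P(U>a,V>b)\ge1-2\Phi(-1)-o(1)>0.02$ and $\mathbb P(U<a)\ge\Phi(-2)-o(1)>0.02$. Both events therefore meet $G$.

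A point of $G$ with $U>a$ and $V>b$ shows that $\lambda,\lambda'>0$. Hence $U-a<\lambda\lambda'(U-a)$ throughout $G$, and the same point gives $\lambda\lambda'>1$. A point of $G$ with $U<a$ gives $\lambda\lambda'<1$, a contradiction. ∎

## 6 Conclusion

We showed that the worst-case density of the maximum of a normalized i.i.d. sum has order $\sqrt{\log2d}+d/\sqrt n$, for every admissible marginal law. We also showed that, for Gaussian margins, $(\log d)^{o(1)}$ summands cannot prevent concentration on an interval of length $d^{-1+o(1)}$, while two summands exclude length $O(1/d)$.

Several questions remain. The copulas attaining the term $d/\sqrt n$ have correlations close to one, and we have not determined the worst-case density when correlations are bounded away from one. Our upper bound also uses identically distributed summands, through exchangeability of the blocks and the common slope in Lemma 6. Finally, Theorem 2 and Lemma 4 show that concentration on polynomially short intervals ends between $n=(\log d)^c$ and $n\asymp\log d$. The exact threshold is open.

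## References

Alon, N., Moitra, A., and Sudakov, B. (2013). Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society*, 15(5):1575–1596.

arXiv:2612.19649 (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. Preprint.

Cattaneo, M. D., Masini, R. P., and Underwood, W. G. (2025). Sharp anti-concentration inequalities for extremum statistics via copulas. arXiv:2502.07699.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162(1):47–70.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017a). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45(4):2309–2352.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017b). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

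Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Fang, X., Koike, Y., Liu, S.-H., and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Fox, J. and Loh, P.-S. (2012). On a problem of Erdős and Rothschild on edges in triangles. *Combinatorica*, 32(6):619–628.

Harsha, P., Klivans, A., and Meka, R. (2012). An invariance principle for polytopes. *Journal of the ACM*, 59(6). arXiv:0912.4884.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. In *Proceedings of the 46th ACM Symposium on Theory of Computing*.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, pages 169–187. Springer.

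O'Donnell, R., Servedio, R. A., and Tan, L.-Y. (2022). Fooling polytopes. *Journal of the ACM*, 69(2). arXiv:1808.04035.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Ruzsa, I. Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, volume II, pages 939–945. North-Holland.

Szemerédi, E. (1978). Regular partitions of graphs. In *Problèmes Combinatoires et Théorie des Graphes*, pages 399–401. CNRS.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1(1):8–28.

Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
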